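# Maximal-Error Caching in Derivation DAGs: Quadratic Approximation Bounds and the Effect of Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

A maximal-error cache is a set of non-query vertices of a derivation DAG whose removal leaves each query reachable from at most $k$ base leaves. Minimizing its cost is known to be NP-hard already for $k=1$. We ask how well the weighted problem can be approximated for each fixed $k\ge1$.

Under the Unique Games Conjecture (UGC), the answer is quadratic in $k$. Every constant ratio below $\lfloor (k+2)^2/4\rfloor$ is NP-hard, while a randomized algorithm achieves $(3/8+o(1))k^2$. If the algorithm may leave $k+s$ leaves exposed, the threshold becomes $\Theta(k+k^2/(s+1))$. For every $s$, our bounds agree within a factor $2+o(1)$ as $k\to\infty$.

The algorithms are unconditional. The hardness holds with a constant number of leaves and two cost values. Under UGC we also obtain two exact thresholds: $(k+s+1)/(s+1)$ at depth at most two, and $\min\{L,k+1\}$ for $s=0$ and a fixed bound $L$ on the number of queries.

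**Keywords:** partial path interception; proof-valid caching; directed multicut; approximation algorithms; hardness of approximation

## 1. Introduction

A cache of derived objects protects queries against the loss of their premises. In the conjunctive model of Xu (2026), a premise is *exposed* at a query if some dependency path from it to the query avoids the cache. The query is recovered exactly when all of its exposed premises survive. Under independent erasures of probability $\varepsilon$, its failure probability is therefore at most $\delta$ exactly when it has at most
$$
k=N^*(\varepsilon,\delta):=\left\lfloor\frac{\ln(1-\delta)}{\ln(1-\varepsilon)}\right\rfloor
$$
exposed premises.

Xu gives two reliability criteria for a shared workload. The *joint* criterion bounds the union of the exposed sets, and can be optimized in polynomial time for fixed $k$. The *maximal-error* criterion bounds each exposed set separately, and contains vertex cover at $k=1$ (Xu, 2026, Remark 5.1).

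This leads to the question studied here. Do fixed reliability parameters at least permit a constant approximation ratio for maximal error, and how must that ratio depend on them?

### 1.1. Problem and contributions

Let $\mathrm{OPT}_j$ be the minimum cost of a cache that leaves at most $j$ premises exposed at every query. An *$(\alpha,s)$-approximation* returns a cache of cost at most $\alpha\,\mathrm{OPT}_k$ that leaves at most $k+s$ premises exposed at every query. We call $s$ the *slack*. A randomized algorithm must always meet the exposure bound, and must meet the cost bound in expectation.

For integers $k\ge1$ and $s\ge0$, put
$$
M:=k+1+\min\{s,k\},\qquad
\Gamma(k,s):=\frac{\lfloor (M+1)^2/4\rfloor}{M-k}
=\Theta\!\left(k+\frac{k^2}{s+1}\right).
\tag{1.1}
$$
Thus $\Gamma(k,0)=\lfloor(k+2)^2/4\rfloor$, and $\Gamma(k,s)=k+1$ for all $s\ge k$. We prove the following.

1. *Approximation.* For nonnegative costs, there are a deterministic $(4\Gamma,s)$-approximation and a randomized $((2+O(k^{-1/3}))\Gamma,s)$-approximation. For $s=0$, the randomized ratio improves to $(3/8+o(1))k^2$ (Theorem 3.1).

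2. *Hardness.* Under UGC, for all fixed $k,s$ and $\eta>0$, a $(\Gamma-\eta,s)$-approximation of the weighted problem is NP-hard (Theorem 4.3). In particular, no constant slack brings the ratio below $k+1$.

3. *Exact thresholds on restricted classes.* Under UGC, the threshold is $(k+s+1)/(s+1)$ at depth at most two. For $s=0$, fixed $k$, and at most $L$ queries with $L$ fixed, it is $\min\{L,k+1\}$ (Section 5).

The quadratic ratio comes from two decisions, each responsible for a factor of order $k$. One must choose which leaves to block at each query, and one must choose shared derived objects that block them. The reduction shows that these two losses multiply, although they draw on the same allowance of $k$ exposed leaves. We do not determine the leading constant in the general case.

### 1.2. Related work

**Proof-valid caching.** For maximal error, Xu (2026) proves NP-completeness and a harmonic approximation bound for caches containing only leaves. The algorithms in that paper that select derived objects concern single queries or the joint criterion. We know of no earlier constant-factor approximation, for fixed $k$, for general maximal-error caches.

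**Directed multicut.** Once the blocked pairs are prescribed, our problem becomes directed multicut. Lee (2017a) and Chekuri and Madan (2017) prove that the ratio $a$ is optimal for $a$ pairs under UGC. Chekuri and Madan also give a rounding procedure whose ratio depends on the demand graph. Our basic rounding rule in Subsection 3.2 is theirs, written for vertex deletion. The staged rule of Subsection 3.3 improves its constant in our setting. That rule borrows from region growing (Garg et al., 1996) the idea of enlarging a radius until a counting test fails.

**Hypergraph covering.** At depth one, our problem contains vertex cover in $(k+1)$-uniform hypergraphs, whose UGC threshold is $k+1$ (Khot and Regev, 2008). We use the almost-partite strengthening of Bansal and Khot (2010). Used separately, the covering and multicut theorems give only linear lower bounds here. Our bounded-depth algorithm adapts the rounding of Lovász (1975) for partite hypergraphs.

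**Spreading metrics.** Our relaxation is a directed spreading metric (Even et al., 2000), in the form used by Lee (2017b). Lee studies the undirected analogue, in which each remaining component may contain at most $k$ terminals, and obtains ratio $O(\log k)$ when $2k$ terminals are allowed. With the same allowance, the directed threshold is $\Theta(k)$.

**Unique games.** A proof of the conjecture of Khot (2002) has recently been announced (OpenAI, 2026). We keep UGC as an explicit hypothesis. With that theorem, our lower bounds become ordinary NP-hardness results.

### 1.3. Organization

Section 2 fixes the model and the relaxation. Section 3 gives the algorithms, and Section 4 gives the reduction. Section 5 treats bounded depth and bounded workloads. Section 6 returns to the reliability interpretation.

## 2. Model and Preliminaries

### 2.1. Maximal-Error Caching

**Definition 2.1 (Workload instance).** An instance consists of an explicit DAG $G=(V,E)$ with source set $B$, a set of queries $W\subseteq V\setminus B$, and nonnegative rational costs $c$ on $V\setminus W$. Every vertex reaches a query. The members of $B$ are the *leaves*.

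A *cache* is a set $S\subseteq V\setminus W$. For $q\in W$, let $D_{\exp}(q,S)$ be the set of leaves that have a path to $q$ disjoint from $S$. The cache is *$j$-feasible* if $|D_{\exp}(q,S)|\le j$ for all $q\in W$. The minimum cost of a $j$-feasible cache is $\mathrm{OPT}_j$.

The cache $B$ is $0$-feasible, so all optima are finite. By Xu (2026, Theorem 5.2), $\mathrm{OPT}_k$ is the minimum storage for maximal-error $(\varepsilon,\delta)$-reliability when $k=N^*(\varepsilon,\delta)$. By Lemma 2.1 of that paper, every instance above is realized by a Horn system.

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For $y\in[0,\infty]^B$, let $y_{(j)}$ be its $j$-th smallest coordinate, with $y_{(j)}=\infty$ for $j>|B|$. The all-ones vector is $\mathbf 1$.

### 2.2. The Linear Relaxation

We minimize $\sum_{v\notin W}c(v)x_v$ over $x_v\ge0$ and $\pi_{b,v}\in[0,1]$, subject to $x_q=0$ for $q\in W$ and
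$$
\pi_{b,b}\le x_b,\qquad \pi_{b,v}\le\pi_{b,u}+x_v
\qquad(b\in B,\ (u,v)\in E),
\tag{2.1}
$$
$$
\sum_{b\in B}(1-\pi_{b,q})\le k\qquad(q\in W).
\tag{2.2}
$$
A $k$-feasible cache $S$ gives a solution: let $x$ be its indicator, and let $\pi_{b,v}$ be $0$ if $b$ has an $S$-avoiding path to $v$ and $1$ otherwise. Hence the optimum of the program is at most $\mathrm{OPT}_k$.

Given $x$, let $d_b(v)$ be the minimum $x$-length of a path from $b$ to $v$, counting both endpoints. It is $\infty$ if there is no path. Put $d(v)=(d_b(v))_{b\in B}$. Summing (2.1) along a path gives $d_b(v)\ge\pi_{b,v}$.

Call $y\in[0,\infty]^B$ *spread* if
$$
\sum_{b\in B}(1-y_b)^+\le k.
\tag{2.3}
$$
By (2.2), $d(q)$ is spread for every query $q$. Every spread vector satisfies
$$
y_{(1)}+\dots+y_{(M)}\ge M-k.
\tag{2.4}
$$

## 3. Approximation Algorithms

**Theorem 3.1 (Upper bounds).** *Let $k\ge1$ and $s\ge0$, and let $M$ and $\Gamma=\Gamma(k,s)$ be as in (1.1).*

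*(a) There is a deterministic $(M^2/(M-k),s)$-approximation. Its ratio is at most $4\Gamma$.*

*(b) There is a randomized $((2+O(k^{-1/3}))\Gamma,s)$-approximation, with an absolute implied constant.*

*(c) For every fixed $\eta>0$ and all sufficiently large $k$, there is a randomized $((3/8+\eta)k^2,0)$-approximation.*

*The running times, expected in (b) and (c), are polynomial even when $k$ and $s$ are part of the input.*

We first reduce rounding to a question about vectors, and then construct the required maps.

### 3.1. Exposure Rules

**Definition 3.1 (Exposure rule).** An *exposure rule* is a random map $\Lambda:[0,\infty]^B\to2^B$ such that, in every outcome,

- (i) $y'\le y$ coordinatewise implies $\Lambda(y)\subseteq\Lambda(y')$;
- (ii) $y_b=0$ implies $b\in\Lambda(y)$.

The rule has *rate* $R$ if $\Pr[\Lambda(y)\ne\Lambda(y+t\mathbf 1)]\le Rt$ for all $y$ and all $t\ge0$. It is *$j$-safe* if $|\Lambda(y)|\le j$ for every spread $y$ and every outcome.

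**Lemma 3.1 (Rounding by an exposure rule).** *Let $x\ge0$ vanish on $W$, and let $\Lambda$ have rate $R$. Put $d^-(v)=d(v)-x_v\mathbf 1$ and*
$$
S:=\{v:\Lambda(d^-(v))\ne\Lambda(d(v))\}.
$$
*Then $S$ is a cache, $\mathbb E\,c(S)\le R\sum_{v\notin W}c(v)x_v$, and $D_{\exp}(q,S)\subseteq\Lambda(d(q))$ for every query $q$.*

*Proof.* A vertex with $x_v=0$ is never selected, so $S\cap W=\varnothing$. The rate gives $\Pr[v\in S]\le Rx_v$.

Let $b=v_0,v_1,\dots,v_r=q$ be an $S$-avoiding path from a leaf. Since $d^-_b(v_0)=0$, we have $b\in\Lambda(d^-(v_0))$. Each arc gives $d^-(v_{i+1})\le d(v_i)$. As $v_i\notin S$,
$$
\Lambda(d^-(v_i))=\Lambda(d(v_i))\subseteq\Lambda(d^-(v_{i+1})).
$$
Induction yields $b\in\Lambda(d^-(q))=\Lambda(d(q))$. ∎

Applied to an optimal solution of the relaxation, an efficiently computable $(k+s)$-safe rule of rate $R$ therefore gives an $(R,s)$-approximation.

### 3.2. A Single Radius

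For an integer $j\ge1$ and a real $\tau>0$, choose $\rho$ uniformly from $(0,\tau)$ and define
$$
\Lambda_{j,\tau}(y):=
\begin{cases}
\{b:y_b\le\rho\},&\text{if this set has fewer than }j\text{ elements},\\
B,&\text{otherwise}.
\end{cases}
\tag{3.1}
$$
This is an exposure rule. Its values at $y$ and $y+t\mathbf 1$ differ only if $y_{(i)}\le\rho<y_{(i)}+t$ for some $i\le j$. Hence it has rate $j/\tau$.

*Proof of Theorem 3.1(a).* Take $j=M$ and $\tau=(M-k)/M$. By (2.4), every spread vector has $y_{(M)}\ge\tau>\rho$. The rule is thus $(M-1)$-safe, and $M-1\le k+s$. Its rate is $M^2/(M-k)$, which is at most $4\Gamma$ because $M^2\le4\lfloor(M+1)^2/4\rfloor$.

As $\rho$ varies, the cache changes only at the $O(|B||V|)$ values $d_b(v)$ and $d_b^-(v)$. Try one radius in each resulting interval and return the cheapest cache. ∎

### 3.3. Staged Radii

A single radius must lie in a short interval, so many leaves can have a high probability of crossing it. We now let the interval grow with the number of nearby leaves.

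The *staged rule* has positive integer parameters $n,g,I$ and a step $\gamma>0$. Make the following choices independently:

- assign each leaf $b$ a uniform class $\chi(b)\in[n]$;
- choose $\omega$ and $\nu$ uniformly from $[0,1)$.

Put $r_i=(i+\omega)\gamma$, and let $u_j$ be the fractional part of $\nu+j/n$.

For $i\in[I]$, a vector $y$ *passes test $i$* if every class contains at least $ig$ leaves with $y_b\le r_i$. Its *stage* $\sigma=\sigma(y)$ is the largest member of $\{0,\dots,I\}$ such that $y$ passes tests $1,\dots,\sigma$. Define
$$
\Lambda(y):=
\begin{cases}
\{b:y_b\le u_{\chi(b)}\,r_{\sigma+1}\},&\sigma<I,\\
B,&\sigma=I.
\end{cases}
\tag{3.2}
$$
Decreasing $y$ cannot decrease its stage, so this is an exposure rule. Rounding uses polynomially many comparisons, for which the bits of $\omega$ and $\nu$ can be sampled as needed.

**Lemma 3.2 (Rate of the staged rule).** *The rule (3.2) has rate*
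$$
\frac{I+gn+In\sqrt{gn(n-1)}}{\gamma}.
$$

*Proof.* Fix $y$ and $t$. Given $\chi$, let $\mu_i$ be the least radius within which every class has $ig$ leaves, or $\infty$ if there is none. Test $i$ distinguishes $y$ from $y+t\mathbf 1$ only if $\mu_i\le r_i<\mu_i+t$. The two stages therefore differ with probability at most $It/\gamma$.

Order the leaves by nondecreasing $y_b$, breaking ties independently of $\chi$. Extend their sequence of classes by infinitely many independent uniform classes. Let $Q_{ij}$ be the position of the $ig$-th occurrence of class $j$, and put $Q_i=\max_jQ_{ij}$. If test $i$ fails at $y$, then fewer than $Q_i$ leaves have $y_b\le r_i$.

Now fix $\chi$ and $\omega$ for which both vectors have the same stage $\sigma$. If $\sigma=I$, the two values of $\Lambda$ agree. Otherwise put $\rho=r_{\sigma+1}\ge(\sigma+1)\gamma$. Only leaves with $y_b\le\rho$ can belong to $\Lambda(y)$, and there are fewer than $Q_{\sigma+1}$ of them. Each threshold $u_{\chi(b)}\rho$ is uniform on $[0,\rho)$. The conditional probability of a change is thus at most
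$$
\frac{Q_{\sigma+1}\,t}{\rho}\le\frac t\gamma\max_{i\in[I]}\frac{Q_i}{i}.
$$

The variable $Q_{ij}$ is a sum of $ig$ independent geometric variables, each of mean $n$ and variance $n(n-1)$. Consequently,
$$
\mathbb E\max_i\frac{Q_i}{i}
\le gn+\sum_{i,j}\mathbb E\left|\frac{Q_{ij}}i-gn\right|
\le gn+In\sqrt{gn(n-1)}.
$$
Adding the two contributions proves the lemma. ∎

*Proof of Theorem 3.1(b).* Choose
$$
n=1,\qquad g=\lceil M^{2/3}\rceil,\qquad I=\lceil M/g\rceil,\qquad
\gamma=\frac{M-k}{2M+M^2/(2g)}.
$$
Suppose that $|\Lambda(y)|\ge M$. We claim that $y_{(j)}\le r_{\lceil j/g\rceil}$ for all $j\le M$. If $\lceil j/g\rceil\le\sigma$, this follows from the test of that index. Otherwise $\sigma<I$, and at least $M$ leaves lie within $r_{\sigma+1}\le r_{\lceil j/g\rceil}$.

Since $\lceil j/g\rceil\le1+(j-1)/g$, the claim gives
$$
\sum_{j=1}^My_{(j)}
<\gamma\sum_{j=1}^M\bigl(\lceil j/g\rceil+1\bigr)
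\le\gamma\left(2M+\frac{M^2}{2g}\right)=M-k.
$$
By (2.4), $y$ is not spread. The rule is therefore $(M-1)$-safe. Its rate is
$$
\frac{I+g}{\gamma}
\le\frac{M^2}{2(M-k)}\left(1+\frac M{g^2}+\frac1g\right)\left(1+\frac{4g}M\right)
\le\bigl(2+O(k^{-1/3})\bigr)\Gamma.\qquad∎
$$

### 3.4. The Improvement at Zero Slack

The preceding proof used only the $M$ smallest coordinates of $y$. With many classes, a nearby leaf either lies below the threshold of its class, or is excluded from $\Lambda(y)$ while still contributing to (2.3). Both alternatives strengthen the estimate.

*Proof of Theorem 3.1(c).* We may assume that $\eta\le1$ and $m:=k+1\ge32$. Choose
$$
\kappa=\tfrac38(1+\eta),\quad
n=\lfloor24/\eta\rfloor+1,\quad
g=\lceil\kappa m/n^2\rceil,\quad
I=3n,\quad
\gamma=\frac1{nm}.
$$
Lemma 3.2 gives rate $\kappa m^2+O_\eta(m^{3/2})$, which is at most $(3/8+\eta)k^2$ for large $k$. It remains to prove that the rule is $k$-safe. Note that $r_i\le4/m\le1/8$ for all $i\le I$.

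Let $y$ be spread. If $\sigma(y)=I$, then at least $nIg\ge9m/8$ leaves lie within $4/m$. They contribute at least $9m/8-9/2>k$ to (2.3), a contradiction. Hence $\sigma<I$.

Put $\rho=r_{\sigma+1}$ and
$$
Z:=\sum_{b:\,y_b\le\rho}\bigl(\rho-\min\{y_b,u_{\chi(b)}\rho\}\bigr)\ge0.
$$
For $b\in\Lambda(y)$, the value $1-y_b$ equals $1-\rho$ plus the summand of $b$. For any other leaf with $y_b\le\rho$, we have $1-y_b\ge\rho$, which is at least its summand. Therefore
$$
k\ge|\Lambda(y)|(1-\rho)+Z.
\tag{3.3}
$$

*Counting nearby leaves.* For every $r\in[0,\rho]$, each class has at least $g(r/\gamma-2)$ leaves within $r$. To see this, take the largest $i\in[\sigma]$ with $r_i\le r$, or $i=0$ if there is none. Each class has at least $ig$ leaves within $r$, and $r\le r_{i+1}<(i+2)\gamma$.

Let $F(r)$ count the leaves with $y_b\le\rho$ and $\min\{y_b,u_{\chi(b)}\rho\}\le r$. Then $Z=\int_0^\rho F(r)\,dr$.

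Exactly one of $u_1,\dots,u_n$ lies in each interval $[(l-1)/n,l/n)$, $l\in[n]$. Hence at least $nr/\rho-1$ classes $j$ satisfy $u_j\rho\le r$. In these classes, $F(r)$ counts all leaves within $\rho$. In the other classes, it counts all leaves within $r$. Thus
$$
F(r)\ge\frac{gn}{\gamma}\left[r-2\gamma+\left(\frac r\rho-\frac1n\right)(\rho-r)\right].
$$

*Integration.* Put $\xi=m\rho\le4$. Integrating over $[0,\rho]$ gives
$$
Z\ge\frac{gn^2}{m}\left(\frac23\xi^2-\frac{2\xi}n-\frac{\xi^2}{2n}\right).
$$
We have $gn^2/m\ge\kappa$, $Z\ge0$, and $\kappa\le3/4$. It follows that
$$
Z\ge\kappa\left(\frac23\xi^2-\frac{16}n\right)
\ge\frac{1+\eta}4\,\xi^2-\frac{12}n
\ge\xi-\frac1{1+\eta}-\frac{12}n
>\xi-1.
$$
The third inequality is the arithmetic–geometric mean inequality. The last uses $\eta/(1+\eta)\ge\eta/2>12/n$.

If $|\Lambda(y)|\ge m$, then (3.3) would give $k>(m-\xi)+(\xi-1)=k$. Hence $|\Lambda(y)|\le k$. ∎

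## 4. The Quadratic Lower Bound

### 4.1. Two Source Problems

We use two published results in their gap forms. In each, NP-hardness refers to a polynomial-time many-one reduction from SAT.

**Theorem 4.1 (Directed multicut; Lee, 2017a; Chekuri and Madan, 2017).** *Assume UGC, and fix $a\ge2$ and $\zeta>0$. Given a digraph $D$, pairs $(p_i,p_i')$ with $p_i\ne p_i'$ for $i\in[a]$, and an integer $\beta\ge1$, it is NP-hard to distinguish the following cases.*

- *YES: deleting some set of at most $\beta$ arcs destroys all $p_i$-to-$p_i'$ paths for every $i$.*
- *NO: doing so requires at least $(a-\zeta)\beta$ arcs.*

**Theorem 4.2 (Almost-partite hypergraphs; Bansal and Khot, 2010).** *Assume UGC, and fix $h\ge2$ and $\zeta>0$. Given an $h$-uniform hypergraph $H$ with vertex set $U$, it is NP-hard to distinguish the following cases.*

- *YES: there are disjoint sets $U_1,\dots,U_h\subseteq U$, each of size at least $(1-\zeta)|U|/h$, such that every hyperedge contains at most one vertex of each $U_i$.*
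- *NO: every vertex cover has size at least $(1-\zeta)|U|$.*

For $h=1$, we use the hypergraph with one vertex and one hyperedge. It has both the YES and the NO property.

In Theorem 4.1, we may assume that each individual pair can be separated by at most $\beta$ arcs. Maximum flow tests this condition. If it fails, the formula is unsatisfiable and our reductions output a fixed NO instance.

### 4.2. An Acyclic Gadget

The digraph $D$ may have cycles. We remove them by time expansion, a device going back to Ford and Fulkerson (1958). We also need a lower bound on the cost of separating only some of the pairs.

Fix $\zeta\in(0,1)$ and put $T=\lceil a|V(D)|/\zeta\rceil$. The DAG $K$ has vertex set $E(D)\times[T]$. It has an arc $(e,t)\to(e',t')$ whenever the head of $e$ is the tail of $e'$ and $t<t'$. Put
$$
\mathrm{In}_i=\{(e,t):e\text{ has tail }p_i\},\qquad
\mathrm{Out}_i=\{(e,t):e\text{ has head }p_i'\}.
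$$
For $Y\subseteq V(K)$, let $J(Y)$ be the set of indices $i$ such that every path from $\mathrm{In}_i$ to $\mathrm{Out}_i$ meets $Y$.

**Lemma 4.1 (Cost per separated pair).** *In the YES case, some $Y$ with $|Y|\le T\beta$ has $J(Y)=[a]$. In the NO case, every $Y$ satisfies*
$$
|Y|\ge(1-\zeta)^2\,|J(Y)|\,T\beta.
$$

*Proof.* A path in $K$ projects to a walk in $D$. In the YES case, take $Y=X\times[T]$, where $X$ is a multicut of size at most $\beta$.

In the NO case, put $J=J(Y)$, which we may assume is nonempty. For $i\in J$ and $w\ne p_i$, let $\tau_i(w)$ be the least $t$ such that a $Y$-avoiding path from $\mathrm{In}_i$ ends at some $(e,t)$ with $e$ having head $w$. Let it be $\infty$ if there is none, and put $\tau_i(p_i)=0$. Then $\tau_i(p_i')=\infty$.

At least $T-a|V(D)|\ge(1-\zeta)T$ times $t\in[T]$ differ from all values $\tau_i(w)$. Fix such a time and put $X_t=\{e:(e,t)\in Y\}$.

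For $i\in J$, every $p_i$-to-$p_i'$ path in $D$ has an arc $e=(w,w')$ with $\tau_i(w)<t<\tau_i(w')$. Suppose that $(e,t)\notin Y$. Then $(e,t)$ starts a $Y$-avoiding path if $w=p_i$, and otherwise extends the path defining $\tau_i(w)$. Either way $\tau_i(w')\le t$, a contradiction. Hence $X_t$ separates all pairs indexed by $J$.

Each remaining pair can be separated by $\beta$ further arcs. Therefore
$$
|X_t|\ge(a-\zeta)\beta-(a-|J|)\beta\ge(1-\zeta)|J|\beta.
$$
Summing over the chosen times proves the bound. ∎

### 4.3. Multiplying the Gaps

We will attach each query to $h$ copies of $K$. If these copies had disjoint leaves, they would contribute up to $ah$ leaves to the query, and a gap of $ah$ would be only linear in its allowance. We instead make the copies share $a-1$ leaves, so that the query depends on only $a+h-1$ leaves. A grid provides this sharing for all $a$ pairs at once.

**Theorem 4.3 (Hardness with slack).** *Assume UGC, and fix $k\ge1$, $s\ge0$, and $\eta>0$. Given a workload instance and $\theta>0$, it is NP-hard to distinguish*
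$$
\mathrm{OPT}_k\le\theta
\qquad\text{from}\qquad
\mathrm{OPT}_{k+s}\ge(\Gamma(k,s)-\eta)\,\theta.
$$
*This holds even when the number of leaves is bounded in terms of $k,s,\eta$, each query depends on at most $k+s+1$ leaves, all leaves have the same polynomially bounded integer cost, and all other non-query vertices cost one.*

*Proof.* Put
$$
a=\lceil(M+1)/2\rceil,\qquad h=k+s+2-a.
$$
Then $2\le a\le k+1$ and $h\ge s+1$. If $s\le k$, then $a+h=M+1$. If $s\ge k$, then $a=k+1$ and $h=s+1$. In both cases,
$$
\frac{ah}{s+1}=\Gamma(k,s).
\tag{4.1}
$$
Apply Theorems 4.1 and 4.2 to the same SAT formula, with a small constant $\zeta>0$. This gives a gadget $K$ and a hypergraph $H$ on $U$. Put
$$
N=\lceil h/\zeta\rceil,\qquad P=|U|\,N^a\,T\beta.
$$

*Construction.* Create a leaf $b_{i,j}$ of cost $aP$ for every $i\in[a]$ and $j\in[N]$. For every $u\in U$ and $z\in[N]^a$, create a copy $K_{u,z}$ of $K$ with unit vertex costs. For each $i$, add arcs from $b_{i,z_i}$ to all vertices of $\mathrm{In}_i$ in this copy.

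A *line in direction $i$* consists of the $N$ points of $[N]^a$ with prescribed coordinates outside $i$. For every direction $i$, line $\ell$ in that direction, hyperedge $e$, and injection $f:e\to\ell$, create a query with the following parents:

- the vertices of $\mathrm{Out}_i$ in $K_{u,f(u)}$, for all $u\in e$;
- the $a-1$ leaves $b_{j,z_j}$, $j\ne i$, where the $z_j$ are the prescribed coordinates of $\ell$.

The graph is acyclic. It has polynomial size because $a,h,N$ are constants. Discarding the vertices that lie on no leaf-to-query path gives an instance of Definition 2.1 and changes no exposed set, so we analyze the graph before this step.

Consider the query indexed by $(i,\ell,e,f)$. Apart from its $a-1$ parent leaves, only the $h$ distinct leaves $b_{i,f(u)_i}$, $u\in e$, can reach it. Call these its *candidates*.

By injectivity, the candidate of $u$ feeds just one of the copies attached to the query, namely $K_{u,f(u)}$. There are no arcs between copies. Thus, for a cache $S$ containing no leaf, all $a-1$ parent leaves are exposed, and
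$$
\text{the candidate of }u\text{ is blocked}
\iff i\in J(S\cap V(K_{u,f(u)})).
\tag{4.2}
$$

*Completeness.* Suppose that the formula is satisfiable, and put
$$
C=U\setminus(U_1\cup\dots\cup U_{h-s-1}).
$$
Then $|C|\le((s+1)/h+\zeta)|U|$, and each hyperedge has at most $h-s-1$ vertices outside $C$.

In every copy $K_{u,z}$ with $u\in C$, cache the set supplied by Lemma 4.1. By (4.2), each query has at most $(a-1)+(h-s-1)=k$ exposed leaves. Hence
$$
\mathrm{OPT}_k\le\theta:=\left(\frac{s+1}h+\zeta\right)P.
\tag{4.3}
$$

*Soundness.* Suppose that the formula is unsatisfiable, and let $S$ be $(k+s)$-feasible. We show that
$$
c(S)\ge(1-\zeta)^4aP.
\tag{4.4}
$$
This is immediate if $S$ contains a leaf. Otherwise write $J_{u,z}=J(S\cap V(K_{u,z}))$.

Fix a line $\ell$ in direction $i$. Call $u\in U$ *open* if $i\notin J_{u,z}$ for at least $h$ points $z\in\ell$. If all vertices of a hyperedge $e$ were open, we could greedily choose distinct points $f(u)\in\ell$ with $i\notin J_{u,f(u)}$. By (4.2), the corresponding query would have $a-1+h=k+s+1$ exposed leaves, contrary to feasibility.

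The vertices that are not open therefore form a vertex cover of $H$, and there are at least $(1-\zeta)|U|$ of them. Each has $i\in J_{u,z}$ at no fewer than $N-h+1\ge(1-\zeta)N$ points of $\ell$. Summing over all $aN^{a-1}$ lines gives
$$
\sum_{u,z}|J_{u,z}|\ge(1-\zeta)^2\,a\,|U|\,N^a.
$$
The copies are disjoint, so Lemma 4.1 yields (4.4).

By (4.1), the ratio between the bounds in (4.4) and (4.3) tends to $\Gamma(k,s)$ as $\zeta\to0$. A sufficiently small $\zeta$ completes the proof. ∎

## 5. Structural Restrictions

The reduction uses long paths and many queries. Bounding either quantity makes the ratio at most linear in $k$.

### 5.1. Bounded Depth

The *depth* of an instance is the maximum number of arcs on a path.

**Proposition 5.1 (Exact threshold at depth two).** *On instances of depth at most $r$, there is a deterministic polynomial-time*
$$
\left(\left\lceil\frac r2\right\rceil\frac{k+s+1}{s+1},\ s\right)\text{-approximation}.
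$$
*Under UGC, for fixed $k\ge1$, $s\ge0$, and $\eta>0$, achieving ratio $(k+s+1)/(s+1)-\eta$ with slack $s$ is NP-hard already at depth one with unit costs.*

*Proof.* Solve the relaxation, and put $\tau=(s+1)/(k+s+1)$ and $\tau'=\tau/\lceil r/2\rceil$. The *layer* of a vertex is the maximum number of arcs on a path ending there. Non-query vertices have layers in $\{0,\dots,r-1\}$.

Choose $\rho$ uniformly from $(0,\tau')$. Cache $v$ if its layer is even and $x_v\ge\rho$, or if its layer is odd and $x_v\ge\tau'-\rho$. Each vertex is selected with probability at most $x_v/\tau'$.

A path meets each layer at most once. Hence every cache-free path from a leaf has $x$-length less than $\tau$. A query with $k+s+1$ exposed leaves would therefore violate (2.3). Trying the polynomially many distinct outcomes derandomizes the algorithm.

For hardness, use Theorem 4.2 with $h=k+s+1$. Make the non-isolated vertices unit-cost leaves and the hyperedges queries. In the YES case, caching the leaves outside $U_1\cup\dots\cup U_k$ is $k$-feasible and costs at most $((s+1)/h+\zeta)|U|$. In the NO case, every $(k+s)$-feasible cache is a vertex cover and costs at least $(1-\zeta)|U|$. ∎

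### 5.2. Bounded Workloads

When the number of queries is fixed, their exposed sets can be enumerated. The multicut rounding of Chekuri and Madan (2017) then applies directly.

**Proposition 5.2 (Exact threshold for few queries).** *Fix $k\ge1$ and $L\ge2$. Instances with at most $L$ queries admit a deterministic polynomial-time $(\min\{L,k+1\},0)$-approximation. Under UGC, every smaller constant ratio is NP-hard.*

*Proof.* For fixed $k$, the cheapest cache avoiding $W$ and satisfying one given query is computable in polynomial time (Xu, 2026, Proposition 4.2). The union of these caches has ratio $L$.

For ratio $k+1$, enumerate all choices of sets $A_q\subseteq B$ with $|A_q|\le k$. For each choice, replace (2.2) by the constraints $\pi_{b,q}=1$ for $b\notin A_q$. The choice given by the exposed sets of an optimal cache has value at most $\mathrm{OPT}_k$.

Round with the rule $\Lambda_{k+1,1}$ of (3.1), derandomized as in Subsection 3.2. It has rate $k+1$. Only members of $A_q$ have distance less than one from $q$, so $\Lambda_{k+1,1}(d(q))\subseteq A_q$. Return the cheapest cache found.

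For hardness, take one unit-cost copy of $K$ with $a=\min\{L,k+1\}$. Add leaves $b_1,\dots,b_{k+1}$ of cost $aT\beta$. For $i\in[a]$, let $b_i$ feed $\mathrm{In}_i$, and create a query whose parents are $\mathrm{Out}_i$ and all $b_j$ with $j\ne i$. Discard vertices on no leaf-to-query path. A cache $Y$ containing no leaf is $k$-feasible exactly when $J(Y)=[a]$. Lemma 4.1 gives the gap $(1-\zeta)^2a$. ∎

### 5.3. Summary and Open Problems

The table collects the bounds. Lower bounds assume UGC and fixed parameters, and omit an arbitrarily small additive constant. The $o(1)$ terms refer to $k\to\infty$.

| Class | Lower bound | Upper bound |
|---|---|---|
| General DAGs, $s=0$ | $\lfloor(k+2)^2/4\rfloor$ | $(3/8+o(1))k^2$, randomized |
| General DAGs, slack $s$ | $\Gamma(k,s)$ | $4\Gamma(k,s)$; $(2+o(1))\Gamma(k,s)$, randomized |
| Depth at most two, slack $s$ | $(k+s+1)/(s+1)$ | $(k+s+1)/(s+1)$ |
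| At most $L$ queries, $s=0$, fixed $k,L$ | $\min\{L,k+1\}$ | $\min\{L,k+1\}$ |

Three questions remain.

1. *The leading constant.* Is ratio $(1/4+o(1))k^2$ attainable at zero slack?
2. *Unit costs.* Theorem 4.3 makes leaves expensive. Is the threshold still quadratic when leaves also cost one?
3. *Depth.* By Proposition 5.1, quadratic hardness requires depth $\Omega(k)$. Does depth $O(k)$ suffice?

## 6. Discussion and Conclusion

**Reliability parameters.** Fix $\delta\in(0,1)$ and let $\varepsilon$ be a small constant, so that $k=N^*(\varepsilon,\delta)=\Theta(1/\varepsilon)$. Under UGC, the approximation threshold for meeting the error target $\delta$ is $\Theta(1/\varepsilon^2)$. Now allow the returned cache a fixed larger error $\delta'\in(\delta,1)$, while still comparing it with the optimum for $\delta$. The slack is $N^*(\varepsilon,\delta')-k=\Theta(1/\varepsilon)$, and the threshold falls to $\Theta(1/\varepsilon)$. The implied constants depend on $\delta$ and $\delta'$.

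**Correlated erasures.** A quadratic upper bound does not require independence. Call $A\subseteq B$ *bad* if its members all survive with probability less than $1-\delta$. Suppose that, for a fixed $k$, all sets of size $k+1$ are bad and badness of smaller sets can be tested in polynomial time. By the event identity in Xu (2026, Theorem 5.1), a cache is maximal-error reliable exactly when no exposed set is bad.

Replace (2.2) by $\sum_{b\in A}\pi_{b,q}\ge1$ for every query $q$ and every bad $A$ with $|A|\le k+1$. Round with $\Lambda_{k+1,1/(k+1)}$. The leaves within its radius of a query contain no bad set of size at most $k+1$. They therefore number at most $k$ and form a set that is not bad. Lemma 3.1 gives a reliable cache with ratio $(k+1)^2$.

**Conclusion.** For fixed reliability parameters, joint reliability can be optimized exactly, while maximal-error reliability admits a constant-factor approximation. Under UGC and with general costs, that constant must grow quadratically in the residual threshold. Relaxing the threshold by a constant factor reduces this growth to linear, and no larger constant slack reduces its order further.

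## References

Bansal, N., Khot, S., 2010. Inapproximability of hypergraph vertex cover and applications to scheduling problems. In: Proc. ICALP.

Chekuri, C., Madan, V., 2017. Approximating multicut and the demand graph. In: Proc. SODA. arXiv:1607.07200.

Even, G., Naor, J., Rao, S., Schieber, B., 2000. Divide-and-conquer approximation algorithms via spreading metrics. Journal of the ACM 47, 585–616.

Ford, L.R., Fulkerson, D.R., 1958. Constructing maximal dynamic flows from static flows. Operations Research 6, 419–433.

Garg, N., Vazirani, V.V., Yannakakis, M., 1996. Approximate max-flow min-(multi)cut theorems and their applications. SIAM Journal on Computing 25, 235–251.

Khot, S., 2002. On the power of unique 2-prover 1-round games. In: Proc. STOC.

Khot, S., Regev, O., 2008. Vertex cover might be hard to approximate to within $2-\varepsilon$. Journal of Computer and System Sciences 74, 335–349.

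Lee, E., 2017a. Improved hardness for cut, interdiction, and firefighter problems. In: Proc. ICALP. arXiv:1607.05133.

Lee, E., 2017b. Partitioning a graph into small pieces with applications to path transversal. In: Proc. SODA. arXiv:1607.05122.

Lovász, L., 1975. On minimax theorems of combinatorics (in Hungarian). Matematikai Lapok 26, 209–264.

OpenAI, 2026. The Unique Games Theorem. Preprint, github.com/openai/math.

Xu, J., 2026. Partial path interception in derivation DAGs: Structural complexity, parameterized algorithms, and approximation. arXiv:2608.11782.
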